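# A Short Proof of the Exponential Inequality for the Deleted Error Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $L_n$ be the conditional probability of error of a $k$-local discrimination rule built from $n$ observations in $\mathbb R^d$, and let $L_n^D$ be its deleted estimate. By averaging the holdout estimate over all holdout sets of one size, we show in a few lines that $P\{|L_n^D-L_n|\ge\epsilon\}\le 2\exp(-n\epsilon^3/(16k))$. This implies the inequality of Devroye and Wagner for all values of the parameters. It also answers their question of whether the dependence on $d$ can be removed. A separate refinement replaces $\epsilon^3$ by $\epsilon^2$.

## I. INTRODUCTION

A discrimination rule guesses the state $\theta\in\{1,\dots,M\}$ of an observation $X\in\mathbb R^d$ with the help of $n$ earlier observations whose states are known. To settle ties in distance, each observation carries an independent mark $Z$, uniform on $[0,1]$. Let $\mu$ be the distribution of $(X,\theta,Z)$, and let the data $W_i=(X_i,\theta_i,Z_i)$, $1\le i\le n$, be independent with distribution $\mu$.

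At a point $w=(x,y,z)$, rank the indices $i$ lexicographically by
$$(\|x-X_i\|,\ |z-Z_i|,\ i),$$
and call the first $k$ of them the *neighbors* of $w$. A rule is *$k$-local* if its guess for $y$ is a fixed measurable function of $(x,z)$ and of the triples $W_i$ of the neighbors, listed in order. Deleting observations other than the neighbors therefore leaves the guess unchanged.

For $S\subset\{1,\dots,n\}$ with $|S|\le n-k$, apply the rule to the reduced data $(W_j)_{j\notin S}$. Put $\ell_S(w)=1$ if it errs at $w$, and $\ell_S(w)=0$ otherwise. The probability of error given the data and its *deleted estimate* are
$$L_n=\int \ell_\emptyset\,d\mu,\qquad L_n^D=\frac1n\sum_{i=1}^n \ell_{\{i\}}(W_i).$$

Rogers and Wagner [1] proved that $E(L_n^D-L_n)^2=O(k/n)$. The main result of Devroye and Wagner [2, Theorem 1] (see also [3, Theorem 24.5]) is that, for $k\le n-1$,
$$P\{|L_n^D-L_n|\ge\epsilon\}\le 2e^{-n\epsilon^2/18}+6e^{-n\epsilon^3/(108k(2+\gamma_d))},\tag{1}$$
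where $\gamma_d$ is the largest number of distinct points of $\mathbb R^d$ that can have a common nearest neighbor. Their proof enlarges the sample and passes from $L_n$ to $L_n^D$ through four intermediate estimates. The five differences are controlled with the help of a geometric lemma, a symmetrization, and an inequality for sampling without replacement. The later bounded-difference and moment arguments of [3, Theorem 24.4] and [4] do not replace this proof. Their exponential bounds compare $L_n^D$ with its mean rather than with $L_n$, and involve $k^2$ as well as the dimension.

The proof given here has one tail estimate, for independent variables, and uses neither an additional sample nor geometry. Two of its ingredients are known. First, by convexity, an average of holdout estimates concentrates at least as well as a single one. This device goes back to Hoeffding's treatment of $U$-statistics [5] and was applied to cross-validation by Blum, Kalai, and Langford [6] and by Cornec [7]. Second, withholding a random subset rarely changes a nearest neighbor decision, whatever the data. This is used by Bax and Kooti [8] and by Bax, Weng, and Tian [9].

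The closest earlier work is [9], which obtains dimension-free exponential bounds for averaged holdout estimates and for versions with signed corrections. Those bounds do not concern $L_n^D$. The step added here is (6) below: for every sample, the averaged holdout estimate is also close to the deleted estimate.

## II. RESULTS

*Theorem 1:* For every $k$-local rule with $k\le n-1$, every distribution of $(X,\theta)$, and every $\epsilon>0$,
$$P\{|L_n^D-L_n|\ge\epsilon\}\le 2e^{-n\epsilon^3/(16k)}.\tag{2}$$

Since $16<108(2+\gamma_d)$, the right side of (2) is smaller than the second term of (1) alone. Thus (1) follows with its stated constants and over its whole range. Devroye and Wagner left open whether a distribution-free exponential bound for the deleted estimate must depend on $d$. By (2), it need not.

The remaining results play no part in the proof of (1). They show how far the same averaging can be taken.

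*Theorem 2:* Under the same conditions,
$$P\{|L_n^D-L_n|\ge\epsilon\}\le 2e^{-n\epsilon^2/(16k)}.\tag{3}$$

Neither the power of $\epsilon$ nor the order in $k$ can be improved in (3).

*Example:* Take two states, written $\pm1$, equally likely and independent of $X$. Let $X$ be uniform on $m=\lceil 2n/k\rceil\le 3n/k$ points of the line. The rule guesses the product of the states of those neighbors located exactly at $X$, an empty product being $1$. Then $L_n=1/2$ and
$$L_n-L_n^D=\frac1{2n}\sum_{i=1}^n\ \prod_{h\in C_i}\theta_h,$$
where $C_i$ consists of $i$ and of those of its neighbors, among the other observations, that are located at $X_i$. The sets $C_i$ are independent of the states.

For $i\ne j$, we have $C_i=C_j$ whenever $X_i=X_j$ and fewer than $k$ other observations fall at that point. By Markov's inequality, this has probability at least $(1/m)(1-n/(mk))\ge 1/(2m)$. Hence
$$E(L_n^D-L_n)^2=\frac1{4n^2}\sum_{i,j}P\{C_i=C_j\}\ge\frac{k}{24n}.$$
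A tail bound $Ae^{-n\epsilon^2/\kappa}$ valid for all $\epsilon$ makes this second moment at most $A\kappa/n$, so it requires $A\kappa\ge k/24$. For fixed $k$, a bound $Ae^{-cn\epsilon^a}$ with $0<a<2$ would make the second moment $o(1/n)$, and is therefore impossible.

## III. PROOFS

Besides the inequalities of Jensen and Markov, we use only Hoeffding's lemma [5]: if $Y$ takes values in an interval of length $b$, then for all real $\lambda$,
$$Ee^{\lambda(Y-EY)}\le e^{\lambda^2b^2/8}.\tag{4}$$
(The logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of a distribution on the same interval, and so is at most $b^2/4$.)

Below, $S$ is a random set of indices, independent of the data. We write $E_S$ for the average over $S$ with the data fixed, and $E$ for expectation over the data.

*Proof of Theorem 1:* We may assume $\epsilon\le1$ and $n\epsilon\ge4k$, since otherwise the left side of (2) is zero or the right side exceeds one. Put $s=\lfloor n\epsilon/(4k)\rfloor$. Then $s\ge n\epsilon/(8k)$, and both $s$ and $k$ are at most $n/4$. Choose $S$ uniformly among the sets of $s$ indices, and let
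$$H_S=\frac1s\sum_{i\in S}\ell_S(W_i),\qquad R_S=\int\ell_S\,d\mu$$
be the holdout estimate and the probability of error that it estimates.

1) Fix the data. For each $w$, we have $\ell_S(w)=\ell_\emptyset(w)$ unless $S$ contains one of the $k$ neighbors of $w$. This happens with probability at most $ks/n$. Integrating over $w$ gives
$$|E_SR_S-L_n|\le ks/n.\tag{5}$$
Likewise, given $i\in S$, we have $\ell_S(W_i)=\ell_{\{i\}}(W_i)$ unless $S$ contains one of the $k$ neighbors of $W_i$ among the other observations. This has conditional probability at most $k(s-1)/(n-1)\le ks/n$. Each $i$ lies in $S$ with probability $s/n$, so
$$|E_SH_S-L_n^D|=\Big|\frac1n\sum_{i=1}^nE_S\big(\ell_S(W_i)-\ell_{\{i\}}(W_i)\,\big|\,i\in S\big)\Big|\le ks/n.\tag{6}$$
Thus $L_n^D-L_n$ is always within $2ks/n\le\epsilon/2$ of $\Delta=E_S(H_S-R_S)$.

2) Now fix $S$. Given $(W_j)_{j\notin S}$, the estimate $H_S$ is an average of $s$ independent indicators with mean $R_S$. Jensen's inequality and (4) therefore give
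$$Ee^{\lambda\Delta}\le E_SEe^{\lambda(H_S-R_S)}\le e^{\lambda^2/(8s)}.$$
By Markov's inequality with $\lambda=\pm2s\epsilon$,
$$P\{|L_n^D-L_n|\ge\epsilon\}\le P\{|\Delta|\ge\epsilon/2\}\le2e^{-s\epsilon^2/2}\le 2e^{-n\epsilon^3/(16k)}.$$
This proves (2), and with it (1). ∎

The third power of $\epsilon$ arises because (5) and (6) limit $s$ to the order $n\epsilon/k$. For Theorem 2 we hold out about $n/(4k)$ observations and cancel the resulting bias with signed weights. Signed corrections for withheld neighbors are the idea of [9]. The weights below reproduce the deleted errors exactly.

*Lemma 1:* Let $k\le n-1$, and let $S$ contain each index independently with probability $p=1/(4k)$. There are measurable functions $u_S$, depending on the data only through $(W_j)_{j\notin S}$, such that $|u_S|\le1$ and, for all data, all $i$, and all $w$,
$$E_S\big(u_S(w)\,\big|\,i\in S\big)=\ell_{\{i\}}(w)-\tfrac12.\tag{7}$$

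*Proof:* Fix the data and $w$, and put $q=1-p$. For a set $K$ of $k$ indices, $\ell_{K^c}(w)$ is the error made when only the observations in $K$ are kept. Let $B_K$ be the set of indices outside $K$ that precede the last member of $K$ in the ranking at $w$. Define
$$u_S(w)=q^{-k}\sum_{|K|=k,\ K\cap S=\emptyset}\big(\ell_{K^c}(w)-\tfrac12\big)\,(-p/q)^{|B_K\setminus S|},$$
an empty sum being zero. Only observations outside $S$ enter this expression.

If $K\cap S=\emptyset$ and $|B_K\setminus S|=r$, then the last member of $K$ has rank $k+r$ among the indices outside $S$. There are at most $\binom{k+r-1}{k-1}$ such sets $K$. Since $(1-2p)^k\ge1-2kp=1/2$,
$$|u_S(w)|\le\frac{q^{-k}}2\sum_{r\ge0}\binom{k+r-1}{k-1}(p/q)^r=\frac{(1-2p)^{-k}}2\le1.$$

Now condition on $i\in S$. Sets $K$ containing $i$ never appear in the sum, and every other $K$ appears with probability $q^k$. Given that $K$ appears, each $j\in B_K\setminus\{i\}$ contributes an independent factor, equal to $1$ if $j\in S$ and to $-p/q$ otherwise. This factor has mean $p+q(-p/q)=0$. The only term surviving the average is thus the one with $i\notin K$ and $B_K\subset\{i\}$. That $K$ is the set of neighbors of $w$ after $i$ is deleted, which gives (7). ∎

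*Proof of Theorem 2:* We may assume $\epsilon\le1$ and $n\epsilon\ge8k$, since otherwise (3) is trivial. With $S$ and $u_S$ as in Lemma 1, put
$$T_S=\sum_{i\in S}\Big(u_S(W_i)-\int u_S\,d\mu\Big),\qquad G=L_n^D-\frac1n\sum_{i=1}^n\int\ell_{\{i\}}\,d\mu.$$
By (7), $E_ST_S=npG$. The argument for (5), with $s=1$, shows that $G$ is within $k/n\le\epsilon/8$ of $L_n^D-L_n$.

Given $S$ and $(W_j)_{j\notin S}$, the terms of $T_S$ are independent and centered, and each lies in an interval of length two. For $|\lambda|\le1$, Jensen's inequality and (4) yield
$$Ee^{\lambda npG}\le E_SEe^{\lambda T_S}\le E_Se^{|S|\lambda^2/2}=\big(1+p(e^{\lambda^2/2}-1)\big)^n\le e^{2np\lambda^2/3}.$$
The last step uses $e^{x/2}-1\le(\sqrt e-1)x\le2x/3$ for $0\le x\le1$. Taking $t=7\epsilon/8$ and $\lambda=\pm t$, we obtain
$$P\{|L_n^D-L_n|\ge\epsilon\}\le P\{|G|\ge t\}\le2e^{-npt^2/3}=2e^{-49n\epsilon^2/(768k)}.$$
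Since $49/768>1/16$, this proves (3). ∎
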